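\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,bm,hyperref}

\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Kk}{\mathcal{K}}
\newcommand{\Ww}{\mathcal{W}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inpr}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\re}{Re}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Forward-backward-forward dynamics without averaging: the sharp objective exponent over constant stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We study the forward-backward-forward differential equation with a constant stepsize $\gamma\in(0,\beta]$ for minimizing the sum of two convex functions, one of which has a $\frac1\beta$-Lipschitz gradient. Banert and Bo\c{t} bounded the objective gap of the ergodic trajectory at time $T$ by $R^2/(2\gamma T)$, where $R$ is the initial distance to a minimizer. We prove that, for $T\ge1$, the trajectory itself satisfies this bound up to a factor of order $\min\{T,\beta/(\beta-\gamma)\}^{(2-\sqrt3)/4}$. Examples in a separable Hilbert space, with $\gamma$ equal or close to $\beta$, show that the exponent cannot be lowered. Thus the nonergodic rate is $O(1/T)$ for every fixed $\gamma<\beta$, whereas the worst case over $\gamma\in(0,\beta)$, and the worst case at $\gamma=\beta$, are $T^{-(2+\sqrt3)/4+o(1)}$ in units of $R^2/\gamma$. The same holds for the last iterate of Tseng's algorithm.

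\section{Introduction}

This paper concerns the problem
\[
\text{minimize } F(x):=f(x)+h(x)
\]
on a real Hilbert space $\Hh$. Here $f$ is proper, convex and lower semicontinuous, $h$ is convex with a $\frac1\beta$-Lipschitz gradient, and $F$ has a minimizer $\bar x$. For a constant stepsize $\gamma\in(0,\beta]$ we consider the dynamical system of Banert and Bo\c{t} \cite{BB},
\begin{equation}\label{flow}
\left\{\begin{aligned}
z(t)&=\Prox_{\gamma f}\big(x(t)-\gamma\nabla h(x(t))\big),\\
\dot x(t)&=z(t)-x(t)+\gamma\nabla h(x(t))-\gamma\nabla h(z(t)),\qquad x(0)=x_0,
\end{aligned}\right.
\end{equation}
and its time discretization, Tseng's algorithm \cite{Tseng},
\begin{equation}\label{alg}
z_n=\Prox_{\gamma f}(x_n-\gamma\nabla h(x_n)),\qquad
x_{n+1}=z_n+\gamma\nabla h(x_n)-\gamma\nabla h(z_n).
\end{equation}
Let $R=\norm{x_0-\bar x}$. By \cite[Theorem 4]{BB}, the objective gap at the average of $z$ over $[0,T]$ is at most $R^2/(2\gamma T)$ for $\gamma<\beta$, and the closing remark of \cite{BB} gives the analogue for \eqref{alg}. Unlike the other asymptotic results of that paper, this estimate does not deteriorate as $\gamma$ approaches $\beta$, and its proof also works for $\gamma=\beta$. We ask how much of it remains true without averaging.

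For related methods, averaging is unnecessary. The forward-backward algorithm has a last-iterate objective gap $O(R^2/(\gamma n))$ throughout $(0,\beta]$ (see \cite{BT}). So does the Douglas--Rachford algorithm \cite{DY}, for which Liu and Hu \cite{LH} recently found the exact constant. For Tseng's method applied to monotone inclusions, Monteiro and Svaiter \cite{MS} obtained best-iterate and ergodic estimates, and the last-iterate rate is recorded as open in \cite{TN}. The last-iterate analyses of the extragradient method in \cite{COZ,ULG} rest on a decreasing residual, and \cite{ULG} shows that its descent inequality fails for Tseng's method. We know of no earlier sharp estimate for the nonergodic objective values of \eqref{flow} or \eqref{alg}.

The answer is governed by the number
\[
\kappa:=\sin^2\frac{\pi}{12}=\frac{2-\sqrt3}{4}\approx0.067 .
\]
In the first part of the paper we prove that, with an absolute constant $C$,
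\[
F(z(T))-\min F\le C\,\frac{R^2}{\gamma T}\,\min\Big\{T,\frac{\beta}{\beta-\gamma}\Big\}^{\kappa}\qquad(T\ge1).
\]
In the second part we construct, for large $T$ and $1-\gamma/\beta\le1/(T\log^2T)$, problems whose gap is $T^{\kappa-1-o(1)}R^2/\gamma$. Hence the averaging in \cite[Theorem 4]{BB} cannot be dropped, even at the price of a constant or logarithmic factor, and the best exponent valid for all constant stepsizes is $1-\kappa=(2+\sqrt3)/4\approx0.933$. For fixed $\gamma<\beta$ the rate $1/T$ survives, but its best constant grows like $(1-\gamma/\beta)^{-\kappa+o(1)}$ as $\gamma\uparrow\beta$. We treat \eqref{flow} and \eqref{alg} together. Worst cases are taken over all Hilbert spaces, and we do not determine the subpolynomial factors.

The proofs borrow several ideas. Writing the method through the operator $\mathrm{Id}-\gamma\nabla h$ is the point of view of \cite{BC,Gis}. It turns \eqref{flow} into a dynamics of dual averaging type, and methods of this type are known to have slow last iterates in games \cite{Cai}. The comparison of averages over final time windows comes from the analysis of subgradient methods \cite{SZ,ZG}. The angle $\pi/6$ behind $\kappa$ is the one that bounds the numerical range of a product of two orthogonal projections (see \cite{Klaja}). The examples are completed by smooth convex interpolation \cite{AM,THG}.

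\section{Preliminaries}

A convex function $k$ with an $L$-Lipschitz gradient satisfies
\begin{equation}\label{smooth}
k(y)\ge k(x)+\inpr{\nabla k(x)}{y-x}+\tfrac1{2L}\norm{\nabla k(y)-\nabla k(x)}^2\qquad\forall x,y\in\Hh .
\end{equation}
We need the known converse \cite{AM,THG} in the following coordinates.

\begin{lemma}\label{interp}
Let $0\le\mu<1$ and let $(y_i,b_i,H_i)$ be a nonempty family in $\Hh\times\Hh\times\RR$. There is a convex function $h$ with a $(1-\mu)$-Lipschitz gradient such that $\nabla h(y_i+b_i)=b_i$ and $h(y_i+b_i)=H_i+\frac12\norm{b_i}^2$ for all $i$ if and only if
\begin{equation}\label{bracket}
[i,j]:=H_i-H_j-\inpr{b_j}{y_i-y_j}\ge\frac{\mu}{2(1-\mu)}\norm{b_i-b_j}^2\qquad\forall i,j.
\end{equation}
\end{lemma}
\begin{proof}
Put $L=1-\mu$, $x_i=y_i+b_i$ and $h_i=H_i+\frac12\norm{b_i}^2$. Then \eqref{bracket} is \eqref{smooth} for the points $x_i$, gradients $b_i$ and values $h_i$, so it is necessary. If it holds, the supremum
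\[
k(y):=\sup_j\big(h_j-\tfrac1{2L}\norm{b_j}^2+\inpr{b_j}{y-x_j+b_j/L}\big)
\]
is attained at $j=i$ when $y=x_i-b_i/L$. Thus $b_i\in\partial k(x_i-b_i/L)$, and the Moreau envelope $h(x)=\min_y\big(k(y)+\frac L2\norm{x-y}^2\big)$ has the required properties.
\end{proof}

In all proofs we replace $f,h$ by $\gamma f,\gamma h$. The stepsize is then $1$, and $\nabla h$ is $(1-\mu)$-Lipschitz, where
\[
\mu:=1-\gamma/\beta\in[0,1).
\]
With a point $x$ we associate
\[
u=x-\nabla h(x),\quad z=\Prox_fu,\quad g=u-z\in\partial f(z),\quad p=\nabla h(z),\quad v=g+p,\quad w=x-z .
\]
Then $v\in\partial F(z)$, and \eqref{flow} and \eqref{alg} read $\dot x=-v$ and $x_{n+1}=x_n-v_n$. The function $\varphi=\frac12\norm{\cdot}^2-h$ is $\mu$-strongly convex with a $1$-Lipschitz gradient. Since $u=\nabla\varphi(x)$ and $v=\nabla\varphi(x)-\nabla\varphi(z)$, we have
\begin{equation}\label{vw}
\inpr vw\ge\max\{\norm v^2,\mu\norm w^2\}.
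\end{equation}
The maps $x\mapsto z$ and $x\mapsto v$ are Lipschitz with constants $1$ and $2$. In particular, \eqref{flow} has a unique global $C^1$ solution for $\gamma=\beta$ as well.

\begin{definition}
In the \emph{continuous case}, $T\ge1$ is real, and we put $\Delta_T=\gamma(F(z(T))-\min F)$ and $V_T=\norm{\dot x(T)}$. In the \emph{discrete case}, $T\ge1$ is an integer, $\Delta_T=\gamma(F(z_{T-1})-\min F)$ and $V_T=\norm{x_T-x_{T-1}}$. In either case, $\Ww(T,\gamma)$ is the supremum of $\Delta_T/R^2$ over all $\Hh,f,h,\bar x$ as in the introduction and all $x_0\ne\bar x$.
\end{definition}

\section{Convergence analysis}

In this section $\lesssim$ and $C$ involve absolute constants only. We translate $\bar x$ to $0$, move the linear part of $h$ at $0$ into $f$, and subtract constants. This does not affect the dynamics, and it gives $f,h\ge0$ and $f(0)=h(0)=0$.

We fix $T$ and reverse time. In the continuous case let $X(\tau)=x(T-\tau)$ and $[\tau]=\tau$. In the discrete case let $X$ be the piecewise affine curve with $X(j)=x_{T-j}$, and let $[\tau]=\lceil\tau\rceil$. We call $\tau$ a \emph{node} if $\tau=[\tau]$. The vectors associated with $X([\tau])$ are denoted by $u(\tau),z(\tau),\dots$, so that $X'=v$ almost everywhere on $[0,T]$. A bar over a function denotes its mean $\bar k(\tau)=\frac1\tau\int_0^\tau k$. Finally, we put
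\begin{gather*}
\Delta(\tau)=F(z(\tau)),\qquad e=\Delta-\tfrac12\norm p^2,\qquad m=\Delta+\tfrac12\norm v^2+\tfrac12\norm g^2,\\
\rho=R^2/T,\qquad M=\min\{T,\lceil1/\mu\rceil\},
\end{gather*}
with $M=T$ if $\mu=0$. By \eqref{smooth} we have $e\ge0$.

\subsection{Inequalities on final time windows}

\begin{lemma}\label{window}
We have $\bar m(M)\le\frac32\rho$, and $\norm{\bar v(\tau)}^2\le8M\rho/\tau^2$ for $0<\tau\le M/2$.
\end{lemma}
\begin{proof}
Let $\nu=\Delta+\frac12\inpr vw$. Since $\frac12\norm g^2\le\norm v^2+\norm p^2$, we have $m\le3\nu$. If $F(y)<+\infty$, the subgradient inequality and \eqref{vw} give $\inpr{v}{X([\tau])-y}-\frac12\norm v^2\ge\nu-F(y)$. Integrating or summing, we obtain for nodes $\sigma\le\tau$
\begin{equation}\label{fejer}
\int_\sigma^\tau(\nu-F(y))+\tfrac12\norm{X(\sigma)-y}^2\le\tfrac12\norm{X(\tau)-y}^2 .
\end{equation}
The choice $y=0$ gives $\bar\nu(T)\le\rho/2$ and $\norm X\le R$. As $\tau\bar v(\tau)=X(\tau)-X(0)$, this settles the case $M=T$.

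Let $M<T$. For a node $\tau\ge1/\mu$, the choice $\sigma=0$, $y=z(\tau)$ gives
\[
\bar\nu(\tau)\le\Delta(\tau)+\norm{w(\tau)}^2/(2\tau)\le\nu(\tau).
\]
Hence $\bar\nu$ is nondecreasing along the nodes of $[M,T]$, and $\bar\nu(M)\le\rho/2$. This proves the first claim and provides a node $\tau_*\in[M/2,M]$ with $\nu(\tau_*)\le\rho$. By \eqref{fejer},
\[
\norm{X(\sigma)-z(\tau_*)}^2\le\norm{w(\tau_*)}^2+2M\Delta(\tau_*)\le2M\rho
\]
for all nodes $\sigma\le\tau_*$, and by convexity for all $\sigma\le\tau_*$. The second claim follows.
\end{proof}

The next inequality uses the convexity of $\varphi$ in place of the Euclidean distance. In the continuous case put $d=0$. In the discrete case let $d$ be piecewise affine with $d(j)=u(j)-u(0)$. Define
\[
\varepsilon=\inpr v{d'}-\tfrac12\norm{d'}^2,\qquad G(\tau)=\int_0^\tau(m-\varepsilon).
\]
Since $\nabla\varphi$ is firmly nonexpansive, $\norm{d'}\le\norm v$ and $0\le\varepsilon\le\frac12\norm v^2$. In particular $G\ge0$.

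\begin{lemma}\label{key}
At every $\tau\in(0,T]$ we have
\[
G+\tfrac14\norm d^2\le\tau\big(e+\inpr{\bar p}{p}+\inpr{\bar v}{g}\big)+\norm v^2 .
\]
In the continuous case the last term can be omitted.
\end{lemma}
\begin{proof}
The convexity of $f$ and \eqref{smooth} for $h$ give
\[
\Delta(\tau)\ge\Delta(r)+\inpr{v(r)}{z(\tau)-z(r)}+\tfrac12\norm{p(\tau)-p(r)}^2 .
\]
With $u=z+g$, this is the same as
\[
m(r)-e(\tau)-\inpr{p(r)}{p(\tau)}-\inpr{v(r)}{g(\tau)}\le\inpr{v(r)}{u(r)-u(\tau)} .
\]
We integrate over $r\in[0,\tau]$ and call the resulting right-hand side $Q(\tau)$. In the continuous case,
\[
Q(\tau)=\varphi(X(\tau))-\varphi(X(0))-\inpr{\nabla\varphi(X(\tau))}{X(\tau)-X(0)}\le0 .
\]
In the discrete case $Q(\tau)=Q(k)$, where $k=\lceil\tau\rceil$. Let $\varepsilon_j$ be the value of $\varepsilon$ on $(j-1,j)$. By \eqref{smooth},
\begin{align*}
\varphi(X(j))-\varphi(X(j-1))&\ge\inpr{u(j)}{v(j)}-\varepsilon_j\qquad(1\le j\le k),\\
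\varphi(X(0))-\varphi(X(k))&\ge-\inpr{u(k)}{X(k)-X(0)}+\tfrac12\norm{d(k)}^2 .
\end{align*}
Adding these inequalities yields $Q(k)\le\int_0^k\varepsilon-\frac12\norm{d(k)}^2$. It remains to note that $\int_\tau^k\varepsilon\le\frac12\norm{v(\tau)}^2$ and $\norm{d(\tau)}^2\le2\norm{d(k)}^2+2\norm{v(\tau)}^2$.
\end{proof}

\subsection{Nonergodic objective rate}

The window can be shortened from $M$ to $\sqrt M$ at the cost of a constant factor.

\begin{lemma}\label{sqrtwindow}
We have $\bar m(\sqrt M)\lesssim\rho$.
\end{lemma}
\begin{proof}
For $M<64$ this follows from Lemma \ref{window}, so let $M\ge64$. Put $k=\Delta+\frac12\norm g^2$ and $\Theta=\bar k-\frac12\norm{\bar g}^2$. Then $k\le m-\varepsilon$ and $m\le3k$. By Lemma \ref{key} and $\bar p=\bar v-\bar g$, for almost every $\tau\ge8$,
\begin{align*}
\tau\Theta'=k-\bar k-\inpr{\bar g}{g-\bar g}
&\ge\tfrac12\norm{p+\bar g}^2+\tfrac12\norm{g-\bar g}^2-\inpr{\bar v}v-\norm v^2/\tau\\
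&\ge\tfrac18\norm v^2-\inpr{\bar v}{v}\ge-2\norm{\bar v}^2 .
\end{align*}
Integration over $[\sqrt M,M/2]$ and Lemma \ref{window} give $\Theta(\sqrt M)\le3\rho+8\rho$. At $\tau=\sqrt M$ we have $\norm{\bar v}^2\le8\rho$ and, by Jensen's inequality, $\frac12\norm{\bar p}^2\le\bar\Delta\le\Theta$. Thus $\norm{\bar g}^2\lesssim\rho$ and $\bar m\le3\bar k\lesssim\rho$.
\end{proof}

The polynomial loss occurs on shorter windows. Let $c=\cos\frac\pi6=\frac{\sqrt3}2$ and $E(\tau)=\int_0^\tau m$.

\begin{lemma}\label{sector}
For $1\le N\le T$ we have $E(1)\lesssim N^{-c}E(N)$.
\end{lemma}
\begin{proof}
We work in the complexification of $\Hh$, with its real inner product, and put $q=p+\ee^{i\pi/3}g$. Direct expansion gives
\[
m=e+\norm q^2,\qquad \norm q^2=\tfrac34\norm v^2+\tfrac14\norm{p-g}^2,\qquad
\inpr{\ee^{i\pi/6}\bar q}{q}=c\big(\inpr{\bar p}p+\inpr{\bar v}g\big),
\]
where $\bar q$ still denotes the mean. In particular $v=Pq$ for a real-linear map $P$ with $\norm P^2\le\frac43$. Let $\Psi=G-\frac\tau2\norm{\bar q}^2$ and $\xi=\frac12(1+\ee^{i\pi/6})$, so that $|\xi|^2=\frac12(1+c)$. Since $\Psi'=m-\varepsilon-\inpr{\bar q}q+\frac12\norm{\bar q}^2$, Lemma \ref{key} yields
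\begin{equation}\label{square}
\Psi'-\frac c\tau\Psi\ge(1-c)e+\norm{q-\xi\bar q}^2-\varepsilon-\frac{\norm v^2}\tau .
\end{equation}
In the continuous case the last two terms are absent. Then $\tau^{-c}\Psi$ is nondecreasing, and the claim follows from $\frac12E\le\Psi\le E$.

In the discrete case we put $\tilde v=P(\xi\bar q)$, $\tilde\Psi=\Psi+\inpr{\tilde v}d$ and $\hat m=m+\bar m$. For $\tau\ge1$, Lemma \ref{key} gives $\norm d^2\lesssim\tau\hat m$, and $\norm{\tilde v}+\tau\norm{\tilde v'}\lesssim\sqrt{\hat m}$. Moreover,
\[
\varepsilon-\inpr{\tilde v}{d'}\le\tfrac12\norm{v-\tilde v}^2\le\norm{q-\xi\bar q}^2 .
\]
Therefore \eqref{square} implies
\begin{equation}\label{almost}
(\tau^{-c}\tilde\Psi)'\ge\tau^{-c}\Big(\inpr{\tilde v'-\tfrac c\tau\tilde v}{d}-\tfrac1\tau\norm v^2\Big)\ge-C\tau^{-c-1/2}\hat m .
\end{equation}
We also have
\[
0\le\int_0^\tau\varepsilon\le\frac12\int_0^\tau\norm{v(r)-\bar v(\tau)}^2\dd r+\inpr{\bar v}d\le\tfrac23\big(E-\tau\norm{\bar q}^2\big)+\inpr{\bar v}d ,
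\]
whence
\begin{equation}\label{sandwich}
\tfrac13E-C\tau^{1/2}\hat m\le\tilde\Psi\le E+C\tau^{1/2}\hat m .
\end{equation}

Let $\tau_0\ge1$ be an absolute constant, chosen below. The claim is trivial if $N\le\tau_0$. Otherwise let $K$ be the maximum of $\tau^{-c}E(\tau)$ on $[\tau_0,N]$, attained at $\tau_*$. Since $E(1)\le\tau_0K$, it suffices to prove $K\lesssim N^{-c}E(N)$. This is clear if $\tau_*\ge N/4$, so let $\tau_*<N/4$.

For $s\in[\tau_0,N]$ we have $\int_s^{\min\{2s,N\}}\hat m\le4Ks^c$. Hence there are $\tau_1\in[\tau_*,2\tau_*]$ and $\tau_2\in[N/2,N]$ with $\hat m(\tau_i)\lesssim K\tau_i^{c-1}$. Summation over dyadic intervals also gives $\int_{\tau_0}^N\tau^{-c-1/2}\hat m\lesssim K\tau_0^{-1/2}$. Integrating \eqref{almost} from $\tau_1$ to $\tau_2$ and using \eqref{sandwich}, we find
\[
K/6\le2N^{-c}E(N)+CK\tau_0^{-1/2},
\]
with $C$ independent of $\tau_0$. We choose $\tau_0$ so that $C\tau_0^{-1/2}\le\frac1{12}$.
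\end{proof}

\begin{theorem}\label{upper}
There is an absolute constant $C$ such that, in both the continuous and the discrete case, for every constant stepsize $\gamma\in(0,\beta]$ and every $T\ge1$,
\[
\Delta_T+\tfrac12V_T^2\le C\,\frac{R^2}{T}\min\Big\{T,\frac\beta{\beta-\gamma}\Big\}^{\kappa}.
\]
For $\gamma=\beta$ the minimum is understood to be $T$.
\end{theorem}
\begin{proof}
Lemmas \ref{sqrtwindow} and \ref{sector}, with $N=\sqrt M$, give $E(1)\lesssim M^{(1-c)/2}\rho=M^\kappa\rho$. In the discrete case the left-hand side of the theorem is at most $m(1)=E(1)$. In the continuous case it equals $k(0)$, where $k=\Delta+\frac12\norm v^2$. From $v\in\partial F(z)$, $\norm{z'}\le\norm v$ and $\norm{v'}\le2\norm v$ we see that $k$ is Lipschitz, with $|k'|\le3\norm v^2\le6k$. Thus $k(0)\le\ee^6E(1)$.
\end{proof}

\section{Existence of slow trajectories}

The square in \eqref{square} vanishes when $q$ is a suitable complex power of $\tau$. We now build a problem whose trajectory waits for most of the time and then follows a nearby logarithmic spiral during the last $\sqrt T$ units of time. We prescribe the trajectory first and fit $f$ and $h$ to it afterwards.

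\subsection{Auxiliary estimates}

Fix $\theta\in(0,\kappa)$ and write $\theta=\sin^2\delta$ with $0<\delta<\pi/12$. Let $\omega=\sin\delta\cos\delta$ and $\lambda=\theta+i\omega$. Choose $\psi\in(2\delta,\pi/6)$ and $\alpha>0$ with $\alpha^2+4\sin^2\psi<1$. From now on, implied constants depend only on these parameters.

\begin{lemma}\label{spiral}
For $0<t\le1$,
\[
J_\psi(t):=\int_t^1r^{-2\theta}\re\big(\ee^{i\psi}(r^\lambda-1)\big)\dd r\gtrsim(1-t)^2 .
\]
\end{lemma}
\begin{proof}
We have $1-2\theta=\cos2\delta$ and $1-2\theta+\lambda=\ee^{i\delta}\cos\delta$. With $s=\omega\log(1/t)$, integration gives
\[
J_{2\delta}(t)=t^{1-2\theta}\big(1-\ee^{-s\tan\delta}(\cos s+\tan\delta\sin s)\big)\ge0,
\]
because $\cos s+\tan\delta\sin s\le1+s\tan\delta$. Furthermore,
\[
\frac{J_\psi(t)}{\cos\psi}-\frac{J_{2\delta}(t)}{\cos2\delta}=(\tan\psi-\tan2\delta)\int_0^{\log(1/t)}\ee^{-(1-\theta)\sigma}\sin(\omega\sigma)\dd\sigma .
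\]
This integral of a damped sine is positive for $t<1$. It has a positive limit as $t\to0$ and is asymptotic to $\frac\omega2(1-t)^2$ as $t\to1$.
\end{proof}

Let $T$ be sufficiently large, and put
\[
\ell=\sqrt{\log T},\qquad N=\sqrt T,\qquad r_0=\lceil\ell^{16}\rceil,\qquad R_0=\sqrt{r_0T},\qquad I=[r_0,r_0+T].
\]
The parameter $r\in I$ will correspond to the time $r_0+T-r$. On $I$ we define the nonincreasing functions
\begin{align*}
a(r)&=(N/r)^\theta,& A(r)&=a(r)\min\{1,(2-r/N)_+\},\\
V(r)&=A(r)+\sqrt{r_0/r},& U(r)&=\ell^{-1}(1+a(r))r^{-1/2}.
\end{align*}
For $s\le t$ we put $S(s,t)=S(t,s)=(1+a(t)^2)(t-s)^2/t$. The definitions give
\begin{equation}\label{E1}
\begin{gathered}
V+r|V'|+r|A'|\lesssim a,\qquad V(r)a(s)\lesssim1+A(r)a(s),\\
\int_I(U+V)\lesssim R_0,\qquad R_0/T\lesssim V\lesssim R_0 .
\end{gathered}
\end{equation}
For the second estimate, note that $\sqrt{r_0/r}\le A(r)$ if $r\le N$, and that $a(s)\sqrt{r_0/r}\le1$ if $r\ge N$. Since $\int_s^tr^{-b}\dd r\le t^{-b}(t-s)/(1-b)$ for $0\le b<1$, we also have, for $s\le t$,
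\begin{equation}\label{E2}
\begin{gathered}
\Big(\int_s^tU\Big)^2\lesssim\ell^{-2}S(s,t),\qquad\Big(\int_s^tV\Big)^2\lesssim T\,S(s,t),\\
\int_s^ta(r)^2\Big(1-\frac rt\Big)\dd r\lesssim a(t)^2\frac{(t-s)^2}t .
\end{gathered}
\end{equation}
Finally, every Lipschitz curve $k$ on $I$ satisfies
\begin{equation}\label{E3}
r\norm{k'(r)}\lesssim a(r)\text{ a.e.}\quad\Longrightarrow\quad\norm{k(s)-k(t)}\lesssim a(s)(1-s/t)\quad(s\le t).
\end{equation}

\subsection{The nonsmooth function}

Let $\Kk$ be the separable Hilbert space of absolutely continuous functions $k:I\to\RR$ with
\[
\norm k^2=k(r_0)^2+\int_I\sigma k'(\sigma)^2\dd\sigma<+\infty .
\]
Evaluation at $\sigma$ is represented by the vector $e_\sigma=1+\log(\min\{\cdot,\sigma\}/r_0)$, and $\norm{e_\sigma}\lesssim\ell$. Also, $\norm k\lesssim\ell\sup_\sigma(|k(\sigma)|+\sigma|k'(\sigma)|)$.

In $\Hh_0=\CC^2\times\Kk\times\Kk\times\RR$, regarded as a real Hilbert space, we define curves $z=(z_1,\dots,z_4)$ and $g=(g_1,\dots,g_4)$ on $I$. With
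\[
\zeta(r)=A(r)r^{i\omega},\qquad\chi(t)=1+(\ell^3t-1)(1-t)_+^2,
\]
they are
\begin{align*}
z_1(r)&=(\zeta(r)/\alpha,\,0),&g_1(r)&=(0,\,-i\ee^{-i\psi}\zeta(r)),\\
z_2(r)&=\ell^{-2}\int_{r_0}^r\sigma^{-1/2}e_\sigma\dd\sigma,&g_2(r)&=\big(\sigma\mapsto\ell^3\sigma^{-1/2}\chi(\sigma/r)\big),\\
z_3(r)&=\ell^3\int_{r_0}^ra(\sigma)\sigma^{-1}e_\sigma\dd\sigma,&g_3(r)&=\big(\sigma\mapsto\ell^{-2}A(r)(1-\sigma/r)_+^2\big),\\
z_4(r)&=0,&g_4(r)&=V(r)/\ell .
\end{align*}
The first component is the spiral. The second makes $f$ decrease slowly in time, which pays for switching the spiral on. The third reconciles distant turns of the spiral with the convexity of $\varphi$. The fourth will allow us to prescribe $h$ separately along the curves $x$ and $z$.

Let $h_0$ be the quadratic function on $\Hh_0$ that depends only on the first component $(y_1,y_2)\in\CC^2$ and equals $\frac12|\alpha y_1+2y_2\sin\psi|^2$. Its gradient has Lipschitz constant $\alpha^2+4\sin^2\psi<1$, and $h_0(z)=\frac12A^2$. We put
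\[
p=\nabla h_0(z)=\big((\alpha\zeta,2\zeta\sin\psi),0,0,0\big),\qquad u=z+g,\qquad v=g+p .
\]
Since $\chi$ is $C^1$ and $\chi(0)=0$, the function $t^{-1/2}\chi(t)$ and its first two derivatives with respect to $\log t$ are $O(\ell^3)$. Hence $\norm{g_2}+r\norm{g_2'}\lesssim\ell^7r^{-1/2}$. With $\tilde g=(g_2,g_3,g_4)$ and $r\ge\ell^{16}$, it follows that
\begin{equation}\label{sizes}
\begin{gathered}
\norm{\tilde g}\lesssim V/\ell,\qquad r\norm{\tilde g'}\lesssim a/\ell,\qquad\norm{v_1}\lesssim A,\qquad r\norm{u_1'}\lesssim a,\\
\norm v\lesssim V,\qquad\norm{u(r_0)}\lesssim V(r_0),\qquad\norm{u'}+\norm{v'}\lesssim U .
\end{gathered}
\end{equation}

\begin{lemma}\label{pairings}
For $r,s\in I$ the following statements hold.
\begin{enumerate}
\item[(a)] If $r,s\le N$, then $\inpr{v_1(r)}{u_1(s)}=2\cos\psi\,a(r)^2\re\big(\ee^{i\psi}(r/s)^\lambda\big)$.
\item[(b)] $\inpr{g_2(r)}{z_2(s)-z_2(r)}\le\ell\log(s/r)$, with equality if $s\ge r$.
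\item[(c)] $\inpr{g_3(r)}{z_3(r)-z_3(s)}$ vanishes if $s\ge r$, and is $\gtrsim\ell A(r)a(s)(1-s/r)^3$ if $s<r$.
\item[(d)] There is a convex Lipschitz function $f_0\ge0$ on $\Hh_0$ with $f_0(0)=0$ and $g(r)\in\partial f_0(z(r))$ for all $r\in I$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The inner product is $\re\big((2+2i\ee^{i\psi}\sin\psi)\zeta(r)\overline{\zeta(s)}\big)$, and $2+2i\ee^{i\psi}\sin\psi=2\ee^{i\psi}\cos\psi$.

(b) The left-hand side is $\ell\int_r^s\chi(\sigma/r)\dd\sigma/\sigma$, and $\chi=1$ on $[1,+\infty)$. So we only need $\int_t^1(\chi(\sigma)-1)\dd\sigma/\sigma\ge0$ for $1/T\le t\le1$. If $t\ge\ell^{-3}$, the integrand is nonnegative. Otherwise the integral is at least $\frac13\ell^3(1-t)^3-\ell^2>0$.

(c) The expression equals $\ell A(r)\int_s^ra(\sigma)(1-\sigma/r)_+^2\dd\sigma/\sigma$, which is zero for $s\ge r$. If $d:=1-s/r>0$, restrict the integral to $s\le\sigma\le s(1+d/2)$. There $1-\sigma/r\ge d/2$ and $a(\sigma)\ge a(s)/2$.

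(d) Let
\[
f_0(y)=\max\Big\{0,\ \sup_{r\in I}\big(\ell\log(r/r_0)+\inpr{g(r)}{y-z(r)}\big)\Big\}.
\]
The first and fourth components do not contribute to $\inpr{g(r)}{z(s)}$. By (b) and (c), the value at $y=z(s)$ is therefore attained for $r=s$, which gives $g(s)\in\partial f_0(z(s))$. Since $z(r_0)$ is orthogonal to every $g(r)$, we have $f_0(0)=f_0(z(r_0))=0$.
\end{proof}

If $x'=v$ and $u=\nabla\varphi(x)$, the quantity in the next lemma is a Bregman distance of $\varphi$. We show that it is positive with a margin.

\begin{lemma}\label{slack}
For all $s,t\in I$,
\[
D(s,t):=\int_t^s\inpr{v(r)}{u(s)-u(r)}\dd r\gtrsim S(s,t).
\]
\end{lemma}
\begin{proof}
The integrand is $B_1+B_2+B_3+B_4$, where
\begin{gather*}
B_1=\inpr{v_1(r)}{u_1(s)-u_1(r)},\qquad B_4=\inpr{\tilde g(r)}{\tilde g(s)-\tilde g(r)},\\
B_j=\inpr{g_j(r)}{z_j(s)-z_j(r)}\quad(j=2,3).
\end{gather*}

Suppose first that $t<s$. By Lemma \ref{pairings}, $\int_t^sB_2\ge\ell(s-t)^2/(2s)$ and $B_3=0$. By \eqref{E1}--\eqref{sizes},
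\[
\int_t^s|B_1|\lesssim a(s)^2\frac{(s-t)^2}s,\qquad\int_t^s|B_4|\lesssim\ell^{-2}S(s,t).
\]
If $s>N$, then $a(s)\le1$, and the contribution of $B_2$ dominates. If $s\le N$, Lemmas \ref{pairings}(a) and \ref{spiral} give
\[
\int_t^sB_1=2\cos\psi\;s\,a(s)^2J_\psi(t/s)\gtrsim a(s)^2(s-t)^2/s .
\]
The claim follows in both cases.

Now let $s<r\le t$ and $d=1-s/r$. Lemma \ref{pairings}, \eqref{E1}, \eqref{E3} and \eqref{sizes} give
\begin{gather*}
|B_1|\lesssim A(r)a(s)d,\qquad-B_2\ge\ell d,\\
-B_3\gtrsim\ell A(r)a(s)d^3,\qquad|B_4|\lesssim\ell^{-2}(1+A(r)a(s))d .
\end{gather*}
Since $\re(\ee^{i\psi}\lambda)=-\sin\delta\sin(\psi-\delta)<0$, Lemma \ref{pairings}(a) provides $d_0\in(0,\frac12)$, independent of $T$, such that $-B_1\gtrsim A(r)a(s)d$ whenever $d\le d_0$ and $r\le N$. If $d\le d_0$ and $r>N$, then $A(r)a(s)\le2$, and $B_2$ dominates $B_1$. If $d>d_0$, then $B_3$ dominates $B_1$. In all three cases,
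\[
\inpr{v(r)}{u(r)-u(s)}\gtrsim(1+A(r)a(s))d\gtrsim(1+a(t)^2)\frac{r-s}t .
\]
Integration over $r\in[s,t]$ completes the proof.
\end{proof}

\subsection{The smooth function and the lower bound}

\begin{theorem}\label{lower}
For every $\theta\in(0,\kappa)$ there is $T_0$ with the following property, in both the continuous and the discrete case. If $T\ge T_0$ and $0\le1-\gamma/\beta\le1/(T\log^2T)$, then there exist a separable Hilbert space, a convex Lipschitz function $f$, a convex function $h$ with a $\frac1\beta$-Lipschitz gradient, a common minimizer $\bar x$ of $f$ and $h$, and a point $x_0\neq\bar x$ such that
\[
\min\{\Delta_T,V_T^2\}\ge R^2\,T^{\theta-1}(\log T)^{-12}.
\]
\end{theorem}
\begin{proof}
By assumption, $\mu\le1/(T\ell^4)$.

\emph{Step 1: the curve $x$.} Let $W=\ell^2R_0$, and let $\iota$ be the unit vector of the fourth component of $\Hh_0$. With $[r]=r$ in the continuous case and $[r]=\lceil r\rceil$ in the discrete case, put
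\[
x(t)=W\iota+\int_{r_0}^tv([r])\dd r,\qquad b=x-u,\qquad H=\tfrac12Wg_4=\tfrac12\ell R_0V .
\]
By \eqref{E1} and \eqref{sizes},
\[
b'=v+O(U),\qquad b=W\iota+O(R_0),\qquad|\inpr b{u'}-H'|\lesssim WU .
\]
Hence the formula
\[
\eta(t)^2=W^2+2\int_{r_0}^t\big(\inpr b{u'}-H'\big)
\]
defines a positive function with $\eta=W(1+O(\ell^{-2}))$ and $|\eta'|\lesssim U$. In $\Hh=\Hh_0\times\RR$ we set
\[
\bm x=(x,0),\quad\bm b=(b,\eta),\quad\bm u=\bm x-\bm b=(u,-\eta),\quad\bm z=(z,-\eta),\quad\bar x=(0,-W).
\]
We extend $g,p,v$ by a zero last coordinate, and $f_0,h_0$ as functions independent of that coordinate. The choice of $\eta$ ensures that
\begin{equation}\label{Hprime}
H'=\inpr{\bm b}{\bm u'},\qquad\bm b'=v+O(U),\qquad\norm{\bm u'}\lesssim U .
\end{equation}

\emph{Step 2: interpolation.} Let $H^0=h_0(z)-\frac12\norm p^2\in[0,\frac12A^2]$. We verify \eqref{bracket} for the triples
\[
X_t=(\bm u(t),\bm b(t),H(t)),\qquad Z_t=(\bm u(t)-v(t),p(t),H^0(t)),\qquad Z_*=(\bar x,0,0),
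\]
where $t\in I$. The triples $Z_t$ and $Z_*$ come from $h_0$ at the points $\bm z(t)$ and $\bar x$. For large $T$ the gradient of $h_0$ is $(1-\mu)$-Lipschitz, so every pair of them satisfies \eqref{bracket}.

For two triples $X_s,X_t$, integration by parts, \eqref{Hprime}, \eqref{E2} and Lemma \ref{slack} give
\[
[X_s,X_t]=\int_t^s\inpr{\bm b'(r)}{\bm u(s)-\bm u(r)}\dd r=D(s,t)+O(\ell^{-2}S(s,t))\gtrsim S(s,t).
\]
This suffices, because $\mu\norm{\bm b(s)-\bm b(t)}^2\lesssim\ell^{-4}S(s,t)$ by \eqref{E2}.

For the mixed pairs we use $\inpr{\bm b(t)}{v(s)}=2H(s)+O(R_0V(s))$. It yields
\[
[Z_s,X_t]=[X_s,X_t]+H^0(s)-H(s)+\inpr{\bm b(t)}{v(s)}\ge(\tfrac12\ell-C)R_0V(s).
\]
The same bound, with $s=r_0$, holds for $[Z_*,X_t]$. Indeed, the vector $\bm u(r_0)-\bar x=(u(r_0),0)$, which takes the place of $v(r_0)$, also has norm $O(V(r_0))$ and fourth component $g_4(r_0)$. In the other order,
\[
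[X_s,Z_t]=[Z_s,Z_t]+H(s)-H^0(s)-\inpr{p(t)}{v(s)}\ge(\tfrac12\ell-C)R_0V(s),
\]
and likewise for $[X_s,Z_*]$. For all mixed pairs, the right-hand side of \eqref{bracket} is $O(\mu W^2)$, and $\mu W^2\le R_0^2/T\lesssim R_0V(s)$. So \eqref{bracket} holds for large $T$.

\emph{Step 3: the trajectory.} Let $h$ be given by Lemma \ref{interp}, and let $f=f_0$. Then
\[
\nabla h(\bm x)=\bm b,\qquad\nabla h(\bm z)=p,\qquad h(\bm z)=\tfrac12A^2,\qquad\nabla h(\bar x)=0,\qquad h(\bar x)=0 .
\]
Thus $\bar x$ minimizes both $f$ and $h$, and $\min F=0$. Since $\bm x-\nabla h(\bm x)=\bm z+g$ and $g\in\partial f(\bm z)$, the proximal point associated with $\bm x(r)$ is $\bm z(r)$, and the associated subgradient is $v(r)$. By the definition of $x$, the map $t\mapsto\bm x(r_0+T-t)$ solves \eqref{flow} on $[0,T]$ in the continuous case. In the discrete case its values at the integers solve \eqref{alg}.

The final output corresponds to $r=r_0$ and $r=r_0+1$, respectively. There $F(\bm z)\ge\frac12A^2$, $\norm v^2\ge\alpha^2A^2$ and $A^2\gtrsim T^\theta r_0^{-2\theta}$. On the other hand, $0<R^2\lesssim W^2=\ell^4r_0T$. The theorem follows, since $\ell^4r_0^{1+2\theta}=o(\ell^{24})$.
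\end{proof}

\begin{corollary}\label{sharp}
The following statements hold in both the continuous and the discrete case.
\begin{enumerate}
\item[(a)] As $T\to+\infty$, both $\sup_{0<\gamma<\beta}\Ww(T,\gamma)$ and $\Ww(T,\beta)$ equal $T^{-(2+\sqrt3)/4+o(1)}$.
\item[(b)] For every $\gamma<\beta$ the constant $\sup_{T\ge1}T\,\Ww(T,\gamma)$ is finite. As $\gamma\uparrow\beta$, it equals $(1-\gamma/\beta)^{-(2-\sqrt3)/4+o(1)}$.
\item[(c)] For $\gamma=\beta$ there are a single problem on a separable Hilbert space and an initial point such that
\[
\limsup_{T\to+\infty}\frac{\log\Delta_T}{\log T}=-\frac{2+\sqrt3}4 .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
All upper bounds come from Theorem \ref{upper}. For (a), let $\theta\uparrow\kappa$ in Theorem \ref{lower}. For (b), apply that theorem with $T=\lfloor\mu^{-1}\log^{-2}(1/\mu)\rfloor$, and again let $\theta\uparrow\kappa$.

For (c), take $\theta_j\uparrow\kappa$ and the examples $(f_j,h_j)$ of Theorem \ref{lower} for sufficiently large horizons $T_j\ge\ee^j$. Translate their minimizers to $0$. Replacing $f_j,h_j$ by $s^2f_j(\cdot/s),s^2h_j(\cdot/s)$ rescales the trajectories by the factor $s$, so we may assume $R_j=1/j$. All these functions are nonnegative and vanish at $0$. On the Hilbert sum of the spaces, $f=\sum_jf_j$ and $h=\sum_jh_j$ therefore satisfy the standing assumptions. The dynamics acts componentwise, and so $\Delta_{T_j}\ge j^{-2}T_j^{\theta_j-1}(\log T_j)^{-12}$.
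\end{proof}

\begin{remark}
The loss requires the term $f$. If $f=0$, then $z=\nabla\varphi(x)$, and along \eqref{flow} the derivative of $\gamma F(z(t))$ is $-\inpr{\dot x(t)}{\dot z(t)}\le0$ almost everywhere. Hence \eqref{fejer} gives $\Delta_T\le R^2/(2T)$ for all $\gamma\in(0,\beta]$.
\end{remark}

\begin{remark}
The ergodic estimate of \cite{BB} allows arbitrary measurable stepsizes $\gamma(t)\in(0,\beta)$, but Theorem \ref{upper} has no analogue in that generality. Let $\beta=1$, $f=0$ and $h(x)=x^2/2$ on $\RR$, so that $\dot x=-\gamma(1-\gamma)x$ and $z=(1-\gamma)x$. Suppose that $1-\gamma$ is integrable and that $\gamma=\frac12$ on an unbounded union of intervals. Then $\int_0^t\gamma\sim t$, so the ergodic gap is $O(1/t)$. However, for $x_0\ne0$ the trajectory $x(t)$ has a nonzero limit, and $F(z(t))$ does not tend to $\min F$.
\end{remark}

\end{document}
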